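# Matching the Optimal Policy in Multi-Armed Bandits with Budget Constraint and Variable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit problem with a budget constraint and variable costs (MAB-BV), regret is defined against the optimal policy that knows the distributions. Existing analyses replace that policy by the arm with the best reward-to-cost ratio, which can lose a constant in every campaign. We show that the optimal policy itself can be matched. Our randomized algorithm returns a policy whose expected *total* reward is within an additive $\epsilon$ of the optimum. It runs in time polynomial in the input length, $\ln B$, $1/\epsilon$ and $1/\lambda$, where $B$ is the budget and $\lambda$ is the smallest expected cost. Costs are given in binary, no gap between arms is assumed, and the budget is not relaxed. The algorithm rests on a turnpike theorem that holds uniformly over all distributions. We also show that the dependence on $\epsilon$ and $\lambda$ cannot be made logarithmic, and that the same guarantee is NP-hard with two budgets.

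## Introduction

Ding et al. (2013) introduced the MAB-BV problem, in which each pull yields a random reward and a random cost, and play ends when the budget $B$ runs out. They observed that the optimal policy solves a stochastic optimization problem, and they bounded its reward $R^*(B)$ by $\rho(B+1)$, where $\rho$ is the best reward-to-cost ratio. Later work improved the learning guarantees while keeping such a bound in place of the optimum (Xia et al. 2015; Flajolet and Jaillet 2015; Cayci, Eryilmaz, and Srikant 2020).

The difference does not vanish with the budget. Let arm 1 have cost and reward 1. Let arm 2 have cost $1-N^{-2}$ and reward $1-2N^{-2}$, and let $B=N-1/N$. Pulling arm 2 throughout earns $N-2/N$. A policy that pulls the best-ratio arm *even once* earns at most $N-1$. Thus $R^*$ has jumps at arbitrarily large budgets, and rounding the costs can destroy them. An advertiser who runs many campaigns pays such a loss in each one.

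Three lines of earlier work concern the optimal policy itself.

First, the fixed-cost knapsack function is eventually periodic (Gilmore and Gomory 1966), and finite Markov decision problems have turnpike theorems (Shapiro 1968). Their thresholds depend on gaps or on the arithmetic of the instance.

Second, the closely related renewal decision problem has been studied for exponential and phase-type distributions (Derman, Lieberman, and Ross 1978; Assaf 1982). For general costs on a grid $\{k/m\}$, dynamic programming takes time polynomial in $mB$, which is exponential in the input length.

Third, there are schemes with *relative* error. The closest is that of Jiang and Zhao (2019), for the covering version of the unbounded stochastic knapsack problem. They leave the packing version, which is ours, open. The schemes of Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) for the 0/1 packing problem also enlarge the budget by $\epsilon B$. A relative error of $\epsilon$ is an additive error of about $\epsilon\rho B$, so it improves on the best-ratio arm only when $\epsilon$ is of order $1/B$.

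In this paper we obtain *additive* error $\epsilon$ in time polynomial in $\ln B$. The main results are as follows.

- **A uniform turnpike theorem** (Theorem 1). For arbitrary distributions, some arm can be pulled blindly $\lfloor B/\mathrm{poly}(K,1/\lambda,1/\epsilon)\rfloor$ times at a total loss of at most $\epsilon$, where $K$ is the number of arms. As the example shows, it need not be the best-ratio arm.
- **Few decisions suffice** (Theorem 2). For arbitrary distributions, an $\epsilon$-optimal policy changes arm only $\mathrm{poly}(K,1/\lambda,1/\epsilon,\ln B)$ times.
- **An additive approximation scheme** (Theorem 3). Such a policy can be computed in randomized polynomial time. Under a gap assumption, it can also be learned from polylogarithmically many campaigns (Corollary 1).

Our polynomials have very large degree, so the algorithm is not practical as it stands.

## Problem Setup

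A pull of arm $i\in\{1,\dots,K\}$ returns an independent copy of a pair $(r_i,c_i)\in[0,1]^2$. The joint law is arbitrary, with means $\mu_i^r$ and $\mu_i^c\ge\lambda>0$. Play ends at the first pull whose cost exceeds the remaining budget, and that pull earns nothing.

Let $R^*(x)$ be the optimal expected reward with budget $x\ge0$ and known distributions. The regret of a policy is $R^*(B)$ minus its expected reward. By Wald's identity, any policy makes at most $(x+1)/\lambda$ pulls in expectation. Hence Bellman's equation holds, and there is an optimal policy $\pi^*$ that depends only on the remaining budget.

Let $\rho=\max_i\mu_i^r/\mu_i^c\le1/\lambda$, and assume $\rho>0$. Define

$$\delta_i=\mu_i^c-\mu_i^r/\rho\in[0,1],\qquad W(x)=x-R^*(x)/\rho .$$

We say that a pull of arm $i$ incurs the *charge* $\delta_i$. Suppose a policy pulls only while its budget is at least 1, stops with budget $X$, and then follows $\pi^*$. By Wald's identity, its regret from budget $x$ is

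$$\rho\,\big(E[\text{total charge}+W(X)]-W(x)\big). \tag{1}$$

The *walk* of arm $i$ is the sequence $S^i_t$, $t\ge 0$, of sums of $t$ independent costs. We write

$$P_if(x)=E f(x-c_i),\qquad A_i^N=\frac1N\sum_{t=0}^{N-1}P_i^t .$$

These operators are averages of translations, so they commute.

An integer $n$ is *large* if $n\ge\max\{K,1/\lambda,n_0\}$, where $n_0$ is a sufficiently big absolute constant. All constants in $O(\cdot)$ are absolute.

## Algorithm

Fix the least large $n\ge\max\{1/\epsilon,\log_2B\}$, and put $\Theta=n^{1800}$, $H=\Theta^5$ and $\eta=\Theta^{-6}$. We divide the campaign into *legs*. Let

$$y_0=B,\qquad \ell_k=\lceil y_k/\Theta\rceil,\qquad y_{k+1}=y_k-\ell_k,$$

and let $k^*$ be the first index with $y_{k^*}\le\Theta^2$. Then $k^*\le n\Theta$.

Leg $k<k^*$ ends as soon as the cost spent within it reaches $\ell_k$. It is played according to a *move* $(i,h,j)$ with $0\le h\le n$. The move pulls arm $i$ up to $2^h$ times and then, if the leg has not ended, pulls the *filler* arm $j$ until it does. We allow only moves with

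$$2^h\delta_i\le1\quad\text{and}\quad \ell_k\delta_j\le1. \tag{2}$$

A *leg policy* chooses a move at the start of each leg. After the last leg it makes at most $H$ individually chosen pulls.

The cost $C$ of leg $k$ lies in $[\ell_k,\ell_k+1)$. So the budget after $k$ legs lies in $[y_k-k,y_k]$, and it stays above $\Theta^2/2$ during the legs. The expected reward of move $\alpha$ is $\rho\ell_k+v_{k\alpha}$, where

$$v_{k\alpha}=\rho\,E[C-\ell_k-\text{charge of the leg}].$$

**Algorithm 1: Plan-BV**

1. For each leg $k$ and move $\alpha$, simulate the leg repeatedly. Record an estimate $\hat v_{k\alpha}$ and the empirical law of $C$, with expectation $\hat E_{k\alpha}$.
2. Set $U_{k^*+H}=0$. For $k=k^*+H-1,\dots,0$, let $U_k$ be the following function, rounded down to a multiple of $\eta$.
   - If $k\ge k^*$, use $\max_i E[(r_i+U_{k+1}(x-c_i))\mathbf 1\{c_i\le x\}]$ on $[0,\Theta^2]$.
   - If $k<k^*$, use $\max_\alpha\{\hat v_{k\alpha}+\hat E_{k\alpha}U_{k+1}(x-C)\}$ on $[y_k-k,y_k]$.
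3. Return $\hat R=U_0(B)+\rho\sum_{k<k^*}\ell_k$ and the leg policy that plays the maximizers.

Step 2 is the usual rounding of a monotone dynamic program (Halman et al. 2014). The main task is to show that leg policies are nearly optimal.

## Regret Analysis

One would like to pull arms in batches, store the outcomes, and feed them to a simulation of $\pi^*$. This meets two difficulties.

First, the unused outcomes can displace the budget by an amount that grows with $B$. We need many translations under which $W$ is almost invariant at *every* point, including its jumps. These come from the turnpike theorem.

Second, the remaining displacement must have the right sign, because an arbitrarily small deficit can cost a constant. We control the sign by hiding a few fictitious, slightly expensive outcomes in the simulation.

### Reward of the Optimal Policy

**Lemma 1.**

(a) *$|W|\le1$, and $W(x+u)\le W(x)+u$ for $u\ge0$.*

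(b) *While pulls are made from budgets at least 1, the accumulated charge plus $W(\text{budget})$ is a submartingale under every policy. Under $\pi^*$ it is a martingale, so the expected charge of these pulls is at most 2.*

(c) *If $y\ge0$ and $y+u\ge0$, the supremum of $W(x+u)-W(x)$ over $x\ge y$ equals its supremum over $[y,y+1)$.*

*Proof.* Wald's identity gives $R^*(x)\le\rho(x+1)$, as in Ding et al. (2013). Pulling the best-ratio arm while the budget is at least 1 gives $R^*(x)\ge\rho(x-1)$. Since $R^*$ is nondecreasing, (a) follows.

For $x\ge1$, Bellman's equation reads $W(x)=\min_i\{\delta_i+P_iW(x)\}$. This gives (b).

For (c), run $\pi^*$ from $x$ until its budget $X$ lies in $[y,y+1)$, and make the same pulls from $x+u$. By (b), $W(x+u)-W(x)\le E[W(X+u)-W(X)]$. □

### A Uniform Turnpike Theorem

The next lemma is a quantitative form of the exchangeability proof of the Choquet–Deny (1960) theorem.

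**Lemma 2.** *Let $f$ take values in $[-1,1]$. Suppose $|P_a^tf(y)-f(y)|\le\xi$ for all $t\le n^3L$ and $y\in[x-L,x]$. Then with probability at least $1-1/n$,*

$$\max_{t\le L}|f(x-S^a_t)-f(x)|\le2\xi+1/n .$$

*Proof.* Let $F=f(x-S^a_{n^3L})$. Its Doob martingale is $M_t=P_a^{n^3L-t}f(x-S^a_t)$, and $|M_t-f(x-S_t^a)|\le\xi$ for $t\le L$.

Split the costs into $n^3$ groups of $L$. The centered conditional expectations of $F$ given single groups are projections onto orthogonal subspaces, and they have equal variances. Hence $\mathrm{Var}(M_L)\le n^{-3}\mathrm{Var}(F)\le n^{-3}$. Doob's inequality gives $P(\max_{t\le L}|M_t-M_0|>1/n)\le1/n$. □

We now compare two arms. For an integer $G\ge1$, put $N=n^8G$. Write $b\to_Ga$ if

$$|P_b^tA_a^NW-A_a^NW|\le C_0/\sqrt n\quad\text{on }[3N,\infty)\text{, for all }t\le G.$$

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $n$ is large and the arms $a,b$, possibly equal, satisfy $N\delta_a,N\delta_b\le1/n$, then $b\to_Ga$ or $a\to_Gb$.*

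*Proof.* Let $Y$ and $Z$ be independent walks of $a$ and $b$, and let $L=n^4G$.

*The walks nearly meet.* Let $\mathcal E$ be the event that $|Y_s-Z_t|\le1/n$ for some points $Y_s,Z_t\in(G,\,n^2(G+1)+1]$.

For $j=0,\dots,n^2$, stop each walk when it first reaches $j(G+1)$. Let $D_j\in(-1,1)$ be the difference of the two positions. The pair of walks restarted at these times has the law of $(Y,Z)$.

Divide $(-1,1)$ into $2n$ cells of length $1/n$. The pair restarted at $j$ satisfies $\mathcal E$ whenever a later $D_{j'}$ lies in the cell of $D_j$. This fails for at most $2n$ indices, so $P(\mathcal E^c)\le2/n$.

Each walk needs at most $4n^3G$ steps in expectation to exceed $n^2(G+1)+1$. By Markov's inequality, with probability $1-O(1/n)$,

$$|Y_s-Z_t|\le1/n\quad\text{for some }s,t\in[G,L]. \tag{3}$$

*One of the walks has spent less.* Put $f=A_a^NW$ and $g=A_b^NW$. Both inherit Lemma 1(a). On $[N,\infty)$ they also satisfy $f\le\delta_i+P_if$ and $g\le\delta_i+P_ig$ for every $i$. Telescoping gives $|P_a^tf-f|\le2t/N$, and likewise for $b$ and $g$.

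Fix $x,x'\ge3N$. By Lemma 2, with probability at least $1-2/n$,

$$f(x-Y_s)\le f(x)+5/n\quad\text{and}\quad g(x'-Z_t)\le g(x')+5/n\qquad\text{for all }s,t\le L. \tag{4}$$

Define the events

$$\mathcal E_Z=\{\exists t\in[G,L]:f(x-Z_t)\le f(x)+6/n\},$$
$$\mathcal E_Y=\{\exists s\in[G,L]:g(x'-Y_s)\le g(x')+6/n\}.$$

Suppose (3) and (4) hold. If $Z_t\le Y_s$ in (3), Lemma 1(a) gives $\mathcal E_Z$. Otherwise it gives $\mathcal E_Y$. These two events are independent, so $P(\mathcal E_Y^c)P(\mathcal E_Z^c)=O(1/n)$. One of the factors is therefore $O(n^{-1/2})$.

Stop $Z$ at the first time that witnesses $\mathcal E_Z$, or at $L$ if there is none. Optional stopping gives

$$P_b^Gf(x)-f(x)\le6/n+L\delta_b+2P(\mathcal E_Z^c).$$

The symmetric bound holds for $g$. Thus, for all $x,x'\ge3N$,

$$\min\{P_b^Gf(x)-f(x),\;P_a^Gg(x')-g(x')\}=O(n^{-1/2}).$$

So one of the two functions, say the first, is bounded above by $O(n^{-1/2})$ everywhere. Finally, $f-1/n\le P_b^tf\le P_b^Gf+1/n$ for $t\le G$. This gives $b\to_Ga$. □

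**Theorem 1.** *For every instance, large $n$ and integer $G\ge1$, there is an arm $b$ with $G\delta_b\le1/n$ and*

$$|P_b^tW(x)-W(x)|\le1/n\qquad\text{for all }t\le G\text{ and }x\ge n^{57}G.$$

*In particular, from any such budget, pulling $b$ blindly $G$ times and then playing optimally has regret at most $2\rho/n$.*

*Proof.* We prove the bound $O(n^{-1/2})$ for $x\ge n^{19}G$. Replacing $n$ by $n^3$ then gives the statement.

Let $G'=n^8G$, $N=n^{16}G$ and $W_a=A_a^NW$. Let $\mathcal A=\{a:N\delta_a\le1/n\}$, which contains the best-ratio arm.

*Choosing the arm.* We use the tournament game (Fisher and Ryan 1992). The matrix $\mathbf 1\{c\to_{G'}a\}-\mathbf 1\{a\to_{G'}c\}$ on $\mathcal A$ is skew-symmetric, so its game has value zero. Together with Lemma 3, this gives a distribution $p$ on $\mathcal A$ with

$$p\{c:c\to_{G'}a\}\ge1/2\quad\text{for every }a\in\mathcal A.$$

For independent $b,c\sim p$, Lemma 3 gives $2P(b\to_Gc)\ge1+P(b=c)>1$. So some $b$ satisfies $p\{c:b\to_Gc\}>1/2$. Fix it. For every $a\in\mathcal A$ there is then a $c$ with $b\to_Gc$ and $c\to_{G'}a$.

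The second relation says that $W_a$ is within $C_0/\sqrt n$ of $A_c^{G'}W_a=A_a^NA_c^{G'}W$. The first says that $P_b^t$ changes the latter function by at most $C_0/\sqrt n$. Hence

$$|P_b^tW_a-W_a|\le3C_0/\sqrt n\quad\text{on }[5N,\infty),\qquad a\in\mathcal A,\ t\le G. \tag{5}$$

*Passing from $W_a$ to $W$.* Run $\pi^*$ from $x\ge n^{19}G$ for $M=n^2N$ pulls. Choose one of these pulls uniformly at random. Let $a$ be its arm and $X\ge5N$ the budget just before it.

By Lemma 1(b), at most $2nN$ pulls fall outside $\mathcal A$ in expectation. So $P(a\notin\mathcal A)\le2/n$.

Let $q$ be the conditional probability, given the chosen time and $X$, that fewer than $N$ of the remaining pulls use $a$. The chosen pull counts as remaining. For each arm this happens at fewer than $N$ times, so $Eq\le KN/M\le1/n$.

Pulls that will be made anyway can be made first, an observation also used by Jiang and Zhao (2019). From $X$, pull $a$ exactly $s<N$ times. Then simulate the rest of the $M$ pulls, using the stored outcomes for the first $s$ pulls of $a$. With probability at least $1-q$, all stored outcomes are used and the real and simulated final budgets coincide. Lemma 1(b) gives $P_a^sW(X)\le W(X)+2q$. Averaging over $s$,

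$$W_a(X)\le W(X)+2q. \tag{6}$$

Now copy the pulls that lead from $x$ to $X$, starting instead from $x-S^b_t$ with $S^b_t$ independent. As in Lemma 1(c),

$$P_b^tW(x)-W(x)\le E[P_b^tW(X)-W(X)].$$

For $a\in\mathcal A$ we have $W\le W_a+1/n$ on $[N,\infty)$. So by (5) and (6), the right side is at most

$$3C_0/\sqrt n+1/n+2Eq+2P(a\notin\mathcal A)=O(n^{-1/2}).$$

The lower bound $P_b^tW-W\ge-G\delta_b$ is Lemma 1(b). □

The walk of the turnpike arm supplies the translations that we need.

**Lemma 4.** *Let $n$ be large and $D\ge1$ an integer. Call $z\in[0,D]$ an* almost-period *if*

$$|W(x-z)-W(x)|\le2/n\quad\text{for all }x\ge n^{123}D.$$

*There is an arm $b$ with $D\delta_b\le n^{-2}$ such that, with probability $1-O(1/n)$, every point of its walk in $[0,D]$ is an almost-period.*

*Proof.* Let $L=n^2D$ and $y=n^{123}D$. Take $b$ from Theorem 1, with $n^2$ in place of $n$ and $G=n^6L$. Its walk exceeds $D$ within $L$ steps with probability at least $1-2/n$.

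Call $x$ *good* if $|W(x-S^b_t)-W(x)|\le3/n^2$ for all $t\le L$. By Lemma 2 with $n^2$ in place of $n$, each fixed $x\ge y$ is good with probability at least $1-n^{-2}$.

The function $V=R^*/\rho$ is nondecreasing and grows by at most 3 on $[y,y+1]$. The level sets of $\lfloor nV\rfloor$ divide this window into $O(n)$ intervals. For each endpoint of each interval, take a sequence inside the interval that tends to it, constant if the endpoint is included. By Fatou's lemma, infinitely many of its terms are good with probability at least $1-n^{-2}$.

So with probability $1-O(1/n)$, every $x$ in the window has good points $x^-\le x\le x^+$ in its own interval. For $z=S^b_t$ with $t\le L$,

$$V(x-z)+z\le V(x^+-z)+z\le V(x^+)+3/n^2\le V(x)+2/n .$$

The matching lower bound uses $x^-$. Lemma 1(c), applied with $u=-z$ and with $u=z$, extends both bounds to all $x\ge y$. □

### Simulating the Optimal Policy with Few Moves

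From now on $n$ is as in the algorithm, and $\nu=n^7$. For the analysis, we allow further legs of length $\ell_{k^*}$ after the last one.

**Lemma 5.** *Let $x$ be the budget at the start of a leg $k<k^*$. There is a randomized way to play consecutive legs, which we call an* epoch, *that ends at a budget $X\ge x/2$ and satisfies*

$$E[\text{charge}+W(X)]\le W(x)+O(n^2/\nu),\qquad E[x-X]\ge x/(60n).$$

*Proof.* Put

$$M=\lfloor x/8\rfloor,\qquad J=\nu^2,\qquad Q=\nu^{126},\qquad D=\lceil x/\nu^{124}\rceil\ge JM/Q .$$

Apply Lemma 4 with $\nu$ and $D$ to obtain an arm $b$. Its almost-periods are valid on $[x/2,\infty)$, since $\nu^{123}D\le x/2$. Fix one trajectory for which the conclusion holds, and let $\Gamma$ be its finite set of points in $[0,D]$. Every $s\in[0,D]$ exceeds some point of $\Gamma$ by a remainder in $[0,1)$.

*Step 1: blocks.* A *level* is an integer $h\ge0$ with $Q2^h\le M$. There are at most $n$ levels.

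A *level-$h$ block* of arm $i$ is generated as follows. Draw costs in groups of $2^h$. Stop after the first group at which their total is within $1/\nu$ of $\Gamma-\Gamma$. The *phase* of the block is its total minus a nearest point of $\Gamma-\Gamma$. If this has not happened after $J$ groups, stop, call the block *defective*, and give it phase $-\infty$.

Consider the remainders of $S^i_{j2^h}$ for $j=0,\dots,J$, and divide $[0,1)$ into $\nu$ equal cells. The walk restarted at $j$ gives a nondefective block unless $j$ is the last visit to its cell. So a block is defective with probability at most $\nu/J=1/\nu$.

*Step 2: the epoch.* For each arm we build a *stream* of costs. It consists of $Q$ single costs, then $Q$ blocks of level 0, then $Q$ blocks of level 1, and so on. Its length exceeds $M$.

At each level, one block in a uniformly random position is a *ghost*. The policy generates it internally, by drawing $\nu$ independent blocks and keeping one of largest phase. All other entries of the stream are costs of real pulls.

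Simulate $\pi^*$ from $x$, reading its costs from these streams. Stop when it has made $M$ pulls or its charge has reached 4. Let $N_i$ be the number of entries read from stream $i$. Let $\chi=\sum_iN_i\delta_i\le5$ be the simulated charge, and $\tilde X$ the final simulated budget.

Real costs are obtained in batches. When the simulation needs one and none is stored, request $2^h$ pulls of the arm, where $h$ is the level of its last completely read ghost. If there is no such ghost, request one pull. Reading any entry of level $h$ implies

$$Q2^h\le N_i. \tag{7}$$

To serve a request with $t$ pulls still owed, play the move $(i,\lfloor\log_2t\rfloor,b)$, and repeat until nothing is owed. The filler costs come from a separate walk of $b$ and are never read. These moves satisfy (2), by (7) and because $\ell_k\le D$.

We next bound the filler cost. At most $3QJ2^h$ entries lie between the ends of the ghosts of levels $h$ and $h+1$, so there are at most $6n^2QJ$ requests in total. A leg uses the filler only if it halves the number of pulls owed, so each request has at most $n$ such legs. Each leg costs at most $3x/\Theta$. The total filler cost $F$ therefore satisfies

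$$F\le18n^3QJx/\Theta\le D .$$

By Wald's identity, the expected filler charge is at most $D\delta_b/\lambda\le1/\nu$. By Lemma 4, $F$ is an almost-period with probability $1-O(1/\nu)$. The whole epoch costs at most $M+M/Q+D\le x/4$.

*Step 3: the ghosts barely affect the simulation.* The law of a ghost has a density $\psi\le\nu$ with respect to that of an ordinary block. So the $Q$ blocks of one level have density $Q^{-1}\sum_q\psi(\text{block}_q)$ with respect to independent ordinary blocks. This density has variance at most $\nu/Q$.

Concatenating ordinary blocks gives an i.i.d. sequence of costs. Summing over arms and levels, the simulation is therefore within total variation $n^2\sqrt{\nu/Q}$ of a true run of $\pi^*$. Lemma 1(b) gives

$$E[\chi+W(\tilde X)]\le W(x)+O(1/\nu),\qquad P(\chi\ge4)\le2/3. \tag{8}$$

Now fix an arm and a level. Given that the ghost is in position $q$, the streams have density at most $\nu$ with respect to the law in which this level has no ghost. The events "the last entry read from this stream lies in block $q$" are disjoint. So the reading ends in this ghost with probability at most $\nu/Q$. With probability $1-O(1/\nu)$, no ghost is partly read.

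*Step 4: repaying the ghosts.* To bound $W(X)$, imagine continuing from $X$. These pulls serve only the analysis and need not respect the legs.

For each completely read ghost, pull a real block of the same arm and level. For the last such ghost of an arm, begin the block with the stored but unread costs. There are fewer than $2^h$ of them, so they all fit. An arm with no completely read ghost has no unread costs.

By (7), these *repayment blocks* contain at most $2JN_i/Q$ pulls of arm $i$. So their total charge is at most $10J/Q$, and the budget stays above $x/2$. Let $X'$ be the final budget. Lemma 1(b) gives

$$E[\text{charge of the epoch}+W(X)]\le E[\chi+W(X')]+O(1/\nu). \tag{9}$$

The simulation never looks at an unread cost. Given its history and the ghosts, the repayment blocks are therefore independent ordinary blocks. An independent block is defective, or has larger phase than the best of $\nu$ others, with probability at most $2/\nu$.

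Hence, with probability $1-O(n^2/\nu)$, the following all hold: no ghost is partly read, $F$ is an almost-period, and each repayment block is nondefective with phase at most that of its ghost. On this event,

$$X'-\tilde X=\sum_{\text{ghosts read}}(\text{ghost total}-\text{repayment total})-F .$$

This is a signed sum of at most $4n^2+1$ almost-periods, plus a number in $[0,2n^2/\nu]$. The last number is *nonnegative*, so Lemma 1(a) applies to it. All intermediate points exceed $x/2$. Therefore $W(X')\le W(\tilde X)+O(n^2/\nu)$ on this event. With $|W|\le1$, (8) and (9), this proves the first inequality.

By (8), the simulation makes $M$ pulls with probability at least $1/3$. By (7), at least half of them are then real. Wald's identity gives $E[x-X]\ge\lambda M/6\ge x/(60n)$. □

### Regret Bounds for Leg Policies and Plan-BV

**Theorem 2.** *For arbitrary distributions and every $B$, some leg policy has regret at most $\epsilon/2$. It changes arm at most $2k^*+H=\mathrm{poly}(K,1/\lambda,1/\epsilon,\ln B)$ times.*

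*Proof.* Play epochs until all $k^*$ legs are complete. Each epoch lowers the logarithm of the budget by at least $1/(60n)$ in expectation. So there are $O(n^2)$ epochs in expectation, and at their end

$$E[\text{charge}+W]\le W(B)+O(n^4/\nu).$$

By Lemma 1(b), stopping exactly at the end of the last leg can only lower the left side. By (1), following $\pi^*$ from there gives regret $O(n^5/\nu)=O(n^{-2})$.

The remaining budget is at most $\Theta^2$. So $\pi^*$ completes $H$ more pulls with probability at most $n(\Theta^2+1)/H$, and it then has at most $n(\Theta^2+1)$ left to earn in expectation. Stopping after $H$ pulls loses $O(n^2/\Theta)$. Since $n\ge\max\{n_0,1/\epsilon\}$, the total regret is at most $\epsilon/2$. □

For the running time we use two published facts.

- The empirical distribution function of $s$ independent samples is uniformly within $\xi$ of the true one, except with probability $2e^{-2s\xi^2}$ (Massart 1990).
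- A binomial variable with $t$ trials and rational success probability $p$ can be sampled in expected time polynomial in the bit lengths of $t$ and $p$ (Bringmann et al. 2014; Farach-Colton and Tsai 2015).

**Theorem 3.** *Let the arms have finite supports, with all outcomes, probabilities and $B$ given as rationals in binary. With probability at least $1-\gamma$, Plan-BV returns $\hat R$ with $|\hat R-R^*(B)|\le\epsilon$ and a policy with regret at most $\epsilon$. Its expected running time is polynomial in the input length, $1/\lambda$, $1/\epsilon$ and $\ln(1/\gamma)$.*

*Proof.* *Sampling.* The total of $t$ costs is determined by a multinomial vector, which is drawn by successive binomials.

Suppose a leg still has to spend $d$. Draw $\max\{1,\lfloor d\rfloor\}$ pulls at once, or fewer if the move changes arm sooner. The leg cannot end before the last of these pulls. While $d\ge1$, a full round shrinks $d$ by a factor of at most $1-\lambda/2$ in expectation. Once $d<1$, at most $2/\lambda$ pulls remain in expectation. So a leg is simulated in $O(n^2)$ expected rounds.

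The number of filler pulls has mean at most $2n\ell_k$ and geometric tails on that scale. By (2), the charge of a leg thus has second moment $O(n^2)$. Use the median of sample means for $\hat v_{k\alpha}$. With polynomially many samples and probability at least $1-\gamma$, every $\hat v_{k\alpha}$ has error at most $\eta$, and every empirical distribution function has error at most $\eta/(H+1)$.

*Representation.* By induction, each $U_k$ is a nondecreasing step function. For $k\ge k^*$ its values lie in $[0,H]$. Each leg increases the difference between its largest and smallest values by at most $\eta$, so this difference never exceeds $H+1$. Hence $U_k$ has at most $(H+1)/\eta$ jumps.

These jumps lie among the jumps of $U_{k+1}$, or the point 0, shifted by a listed or sampled cost. Their locations share the common denominator of the input. So $U_k$ is computed in polynomial time.

*Error.* By monotonicity, replacing $\hat E_{k\alpha}$ by the true expectation changes the expectation of $U_{k+1}(x-C)$ by at most $\eta$. So each stage is within $3\eta$ of exact backward induction over leg policies. Randomized and history-dependent leg policies do no better than that induction.

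There are at most $2\Theta^5$ stages. Thus $\hat R$ is within $6/\Theta$ of both the best leg policy's reward and the returned policy's reward. Theorem 2 completes the proof. □

## Discussions

Plan-BV uses the distributions almost entirely through samples, so it also gives a learning result. Let $\Delta_i=\rho-\mu_i^r/\mu_i^c$ be the gaps of Ding et al. (2013).

**Corollary 1.** *Let $K\ge2$ and $B\ge1$, and let the distributions be arbitrary and unknown. Suppose the learner knows $\lambda$ and a number $\Delta>0$ such that $\Delta_i\ge\Delta$ for all arms but one. Then $\mathrm{poly}(K,1/\lambda,1/\Delta,1/\epsilon,\ln B,\ln(1/\gamma))$ campaigns of budget $B$ suffice to find, with probability at least $1-\gamma$, a policy with regret at most $\epsilon$ per campaign.*

*Proof.* One campaign provides a sample of any chosen move or any single pull.

Since $\rho\ge\Delta$, polynomially many pulls identify the arm with $\delta_i=0$. They also estimate $\rho$ and the other $\delta_i=\mu_i^c\Delta_i/\rho$ to relative error $\eta/n^3$. This changes each $v_{k\alpha}$ by $O(\eta)$. Test (2) on the estimates, with right sides 2. This keeps all allowed moves and preserves the second-moment bound.

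For the last $H$ stages, use empirical laws. To estimate $E[r_i\mathbf 1\{c_i\le x\}]$ uniformly in $x$, apply Massart's bound to the variable that equals $c_i$ with probability $r_i$ and is infinite otherwise. Every stage now has error $O(\eta)$, and the error analysis of Theorem 3 applies. □

The following elementary reductions show that the form of Theorem 3 cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Part (c) is in the spirit of Magazine and Chern (1984).

**Proposition 1.** *It is NP-hard to approximate the optimal reward*

(a) *within $\epsilon$ given in binary, even if $\lambda\ge1/2$;*

(b) *within $1/3$, if $\lambda$ may be exponentially small;*

(c) *within $1/3$ with two budgets, even if all costs lie in $[1/2,1]$.*

*Proof.* It is NP-hard to decide whether $T$ is a nonnegative integer combination of given positive integers $w_i\le T$ (Lueker 1975). Add $w_0=0$, so that the question becomes whether exactly $T$ terms can sum to $T$. Put

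$$u=T^2+1,\qquad c_i=\frac{u+w_i}{2u},\qquad B=\frac{Tu+T}{2u}.$$

The costs can add up to $B$ if and only if the answer is yes.

For (a), give each arm a reward equal to its cost. The optimum $R$ is $B$ if the answer is yes, and at most $B-1/(2u)$ otherwise.

For (b), let arm $i$ always pay $c_i$, and let it cost $c_i$ with probability $q=1/(2u)$ and 0 otherwise. A stationary policy repeats an arm until its cost is nonzero. This earns $c_i/q$ in expectation if the cost fits, and $(1-q)c_i/q$ if it does not. The optimum is therefore $(R+(1-q)\max_ic_i)/q$, and the two cases differ by at least 1.

For (c), use unit rewards, costs $(c_i,\,3/2-c_i)$ and budgets $(B,\,3T/2-B)$. Completing $T$ pulls requires spending both budgets exactly. □

## Conclusions and Future Work

We have shown that the optimal policy of the MAB-BV problem can be matched to any additive accuracy, under the exact budget, in time polynomial in $\ln B$. The proof gives a turnpike theorem and a bound on the number of arm changes, and neither needs a gap, a lattice or a density. These results concern the benchmark and repeated campaigns. They do not reduce the $\ln B$ cost of exploration within a single campaign.

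Three questions remain. The first is whether the exponents can be brought down to a practical size, and whether the algorithm can be made deterministic. The second is whether the number of arm changes can be bounded independently of $B$. The third is whether Theorem 1 extends to unbounded costs under a moment condition.
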